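\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{The Absolutely Continuous Part of the Spectral Distribution of the Threshold Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which weights the limiting spectral distribution of the threshold network model has an absolutely continuous part. For a continuous weight symmetric about half the threshold, this part has an almost everywhere positive density on $|\lambda+1/2|>\sqrt3/2$, and there is no singular part outside some bounded interval.
\end{abstract}

\section{Introduction}

Let $X$ be a real random variable and $\theta\in\R$. In the \textit{threshold network model} $\mathcal{G}_n(X,\theta)$ the vertices $1,\dots,n$ receive independent copies $X_1,\dots,X_n$ of $X$ as weights, and two distinct vertices are adjacent when their weights sum to more than $\theta$. The spectral distribution $\mu_n(G)$ of a sample graph $G$ puts mass $1/n$ at each adjacency eigenvalue, without rescaling. We call the model \textit{symmetric} if the distribution of $X$ is continuous and symmetric about $\theta/2$. Then $G$ is a uniformly random unlabelled threshold graph \cite{DHJ}.

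Ide--Konno--Obata \cite{IKO} showed that for a class of discrete weights $\mu_n(G)$ converges to a measure on $\{-1,0\}$. For the symmetric model they proved that $-1$ and $0$ each account for a quarter of the eigenvalues, extending work of Bose--Sen \cite{BS} on the rank. Ghorbani \cite{Gh} showed that every other eigenvalue of a threshold graph satisfies $|\lambda+1/2|>\sqrt2/2$. See \cite{MMT} for a recent survey. We ask whether any of the remaining mass has a density in the limit. We know of no earlier work on this question.

The nontrivial eigenvalues are governed by a three-term recurrence \cite{LMT}, so the model is a disordered chain in the sense of Dyson \cite{Dy}. Its disorder takes only two values, and one cannot obtain a density by averaging over a single site. The best studied chain of this kind is the Anderson--Bernoulli model. Its density of states has a singular part at large coupling \cite{CKM}. At small coupling, away from the centre and edges of the band, the H\"older exponent is close to one \cite{Bo1,HV}, and Bourgain \cite{Bo2} proved smoothness for special algebraic couplings.

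The question is tied to stationary measures of random products in $SL_2(\R)$. Their dimension is known under a Diophantine condition \cite{HS}. Absolute continuity is known for certain matrices with algebraic entries \cite{Bo2,Ki}, and for almost every parameter in families which preserve an interval and satisfy a transversality condition \cite{BPS,SSU}. These results do not answer our question. Our parameter is the spectral variable itself, so algebraic values form a null set, and inside the spectrum there is no invariant interval.

The purpose of this paper is to prove the following statements about the almost sure limit $\mu$ of $\mu_n(G)$.
\begin{enumerate}
\item[(1)] For any $X$ and $\theta$, the measure $\mu$ has a nonzero absolutely continuous part if and only if the non-atomic parts of the laws of $X$ and $\theta-X$ are not mutually singular.
\item[(2)] In the symmetric model the density $\rho$ of this part is positive almost everywhere on $|\lambda+1/2|>\sqrt3/2$.
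\item[(3)] In the symmetric model $\mu$ is purely absolutely continuous outside some bounded interval. Moreover $2\pi\lambda^2\rho(\lambda)\to1$ in $L^q$ on unit intervals moving to infinity, for every $1\le q<\infty$.
\end{enumerate}
We do not exclude a singular continuous part inside that bounded interval. The main step for (1) and (2) shows that our stationary measures are absolutely continuous for almost every parameter at which the entropy exceeds twice the Lyapunov exponent. No transversality or arithmetic condition is assumed.

In Section 2 we express $\mu$ through a rotation number. In Section 3 we study the stationary measures, and in Section 4 we deduce (1) and (2). Section 5 proves (3), and Section 6 gives examples.

\section{Spectral distributions and rotation numbers}

This section adapts standard arguments for disordered chains; the use of a stationary phase distribution goes back to Schmidt \cite{Sc}.

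A \textit{creation sequence} $s_1,\dots,s_n\in\{0,1\}$ defines the graph in which $i<j$ are adjacent if and only if $s_j=1$. Every sample has this form. Put $Y_i=X_i-\theta/2$, list the vertices by increasing $|Y_i|$ with positive values first in a tie, and assign the letter $1$ when $Y_i>0$.

Let $U_i$ be the value at $|Y_i|$ of the distribution function of $|Y_1|$. At a jump we instead split the jump interval according to the probabilities of the two signs, with the positive sign below, and choose $U_i$ uniformly in the appropriate part. The $U_i$ are independent and uniform on $[0,1]$, and we may list the vertices by increasing $U_i$. Set
\[
p(u)=\PP(Y_1>0\mid U_1=u).
\]
On the jump intervals $p\in\{0,1\}$. Hence $0<p(u)<1$ on a set of positive measure if and only if
\begin{equation}\label{overlap}
\begin{gathered}
\text{the non-atomic parts of the laws of $X$ and $\theta-X$}\\
\text{are not mutually singular.}
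\end{gathered}
\end{equation}
In the symmetric model $p(u)=1/2$.

\begin{lemma}\label{limit}
For independent letters with $\PP(s_i=1)=p$, the spectral distribution converges almost surely to a nonrandom probability measure $\mu^{(p)}$. For $\mathcal{G}_n(X,\theta)$ it converges almost surely to $\mu=\int_0^1\mu^{(p(u))}du$. In both cases the distribution functions converge uniformly.
\end{lemma}

\begin{proof}
A perturbation of rank $r$ moves the distribution function by at most $r/n$. Changing one letter has rank at most $2$. So does deleting all edges between a block of consecutive vertices and the earlier vertices.

Cut the sequence into blocks of length $L$ and delete the edges between blocks. The frequencies of the $2^L$ block types converge by Hoeffding's inequality and the Borel--Cantelli lemma. Letting $L\to\infty$ proves the first assertion. The same argument, conditionally on the $U_i$, proves the second when $p(u)$ is a step function.

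Replacing $p(u)$ by $p'(u)$ changes, under the natural coupling, a limiting proportion $\int|p-p'|$ of the letters. In particular the distribution function of $\mu^{(p)}$ is Lipschitz in $p$. Approximation by step functions finishes the proof.
\end{proof}

From now on $s_1,s_2,\dots$ are independent with $\PP(s_i=1)=p\in(0,1)$, and $s$ denotes a generic letter. Define
\[
T_0=\begin{bmatrix}1&t\\0&1\end{bmatrix},\qquad
T_1=\begin{bmatrix}1&0\\-t&1\end{bmatrix},\qquad
\Gamma_n=\Gamma_n(t)=T_{s_1}\cdots T_{s_n}.
\]
Identify $x\in\T=\R/\pi\mathbb{Z}$ with the line through $e(x)=(\sin x,\cos x)^{\top}$. Then $T_s$ acts as the time-$t$ flow $\phi_s^t$ of the vector field $v_s$, where
\[
v_0(x)=\cos^2x,\qquad v_1(x)=\sin^2x.
\]
We use the same notation for the flows on $\R$.

For $t\ne0$ the two matrices are parabolic with different fixed lines. They therefore generate a noncompact group with no finite invariant set of lines. By Furstenberg's theorems \cite[Part A, Chapters II and III]{BL}, there is a unique probability measure $\nu_t$ with $\nu_t=\E(\phi_s^t)_*\nu_t$, it has no atoms, and
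\begin{equation}\label{furst}
\frac1n\E\log\|\Gamma_ne(x)\|\to\gamma(t)>0\quad\text{uniformly in }x.
\end{equation}
Throughout, $\log$ has base $2$. The absolutely continuous and singular parts of $\nu_t$ are both stationary, so one of them vanishes. We write $f_t$ for the density when it exists. Since $v_s$ is even, $\nu_{-t}$ is the reflection of $\nu_t$.

\begin{lemma}\label{rotation}
Let $\lambda>0$ and $t=(\lambda(\lambda+1))^{-1/2}$. Then
\[
\mu^{(p)}((\lambda,\infty))=\mu^{(p)}((-\infty,-1-\lambda))=N(t),
\]
where $N(t)=\lim_n(\pi n)^{-1}\E\,\phi^t_{s_n}\circ\cdots\circ\phi^t_{s_1}(0)$. If $t,t'>0$ and $\nu_t,\nu_{t'}$ have densities, then
\begin{equation}\label{increment}
N(t')-N(t)=\int_t^{t'}\E\int_\T(v_sf_{-t})(\phi_s^\tau x)\,f_{t'}(x)\,dx\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
For a vector $(y_i)$ put $Q_i=\sum_{j>i}s_jy_j$ and $R_i=Q_i+\sum_{j\le i}y_j$. For $\lambda\ne0,-1$ the eigenvalue equation is equivalent to $R_0=Q_0$, $Q_n=0$ and
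\[
(R_i,Q_i)=
\begin{cases}
(R_{i-1}+Q_{i-1}/\lambda,\ Q_{i-1}),&s_i=0,\\
(R_{i-1},\ Q_{i-1}-R_{i-1}/(\lambda+1)),&s_i=1.
\end{cases}
\]
Such eigenvalues are thus simple. The angle of $(R_i,Q_i)$ starts at $\pi/4$ and moves by $\phi_0^{1/\lambda}$ or $\phi_1^{1/(\lambda+1)}$. Its final value is strictly decreasing in $\lambda$ on $(0,\infty)$ and on $(-\infty,-1)$, and tends to $\pi/4$ as $|\lambda|\to\infty$. It lies in $\pi/2+\pi\mathbb{Z}$ exactly at the eigenvalues. Multiplying $R$ by $\sqrt{\lambda/(\lambda+1)}$ changes angles by a bounded amount and makes both times equal to $t$, or both equal to $-t$ when $\lambda<-1$. Counting crossings gives the first assertion.

Let $F$ be a distribution function of the periodic lift of $\nu_{-t}$, so that $F(x)-x/\pi$ is periodic. Stationarity shows that $\E F(\phi_s^tx)-F(x)$ is constant, and iteration identifies the constant as $N(t)$. Stationarity of $\nu_{t'}$ gives $N(t')=\E\int[F(\phi_s^{t'}x)-F(x)]\,d\nu_{t'}(x)$. Hence
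\[
N(t')-N(t)=\E\int[F(\phi_s^{t'}x)-F(\phi_s^tx)]\,d\nu_{t'}(x),
\]
which is \eqref{increment}.
\end{proof}

\section{Stationary measures}

We write $H$ for Shannon entropy and $\mathcal I$ for mutual information.

\begin{theorem}\label{stationary}
Let $0<p<1$. For Lebesgue almost every $t>0$ with $2\gamma(t)<H(s_1)$, the measure $\nu_t$ is absolutely continuous.
\end{theorem}

We realize all the $\nu_t$ through one random function of $t$. If $\nu_t$ is singular on a set of positive measure, the value of this function will be shown to determine its first derivative. It follows that higher derivatives carry no further information about $s_1$. All the derivatives together determine $s_1$, and this forces $H(s_1)\le2\gamma(t)$.

Write $s_1s_2\cdots$ in runs as $0^{w_0}1^{w_1}0^{w_2}\cdots$, with $w_0\ge0$ and $w_j\ge1$ for $j\ge1$. For $\operatorname{Im}z>0$ set
\[
m(z)=w_0z-\cfrac{1}{w_1z-\cfrac{1}{w_2z-\cdots}}=w_0z+\int\frac{d\sigma(y)}{y-z}.
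\]
Here $w_1\sigma$ is the spectral measure of the bounded Jacobi matrix with zero diagonal and off-diagonal entries $(w_jw_{j+1})^{-1/2}$; see \cite{Ak}. A superscript $[n]$ refers to the shifted sequence $s_{n+1}s_{n+2}\cdots$. The continued fraction gives
\begin{equation}\label{shift}
\Gamma_n(z)\begin{bmatrix}m^{[n]}\\1\end{bmatrix}=\Pi_n\begin{bmatrix}m\\1\end{bmatrix},\qquad
\Pi_n=\prod_{i=1}^n(1-s_izm^{[i]}),
\end{equation}
and the $i$th factor of $\Pi_n$ has reciprocal $1+s_izm^{[i-1]}$.

For real $t$ put $\Lambda_k(t)=\int|y-t|^{-k}d\sigma(y)$. When these are finite, $m(t+i\eta)$ has an asymptotic expansion $\sum_rm_r(t)(i\eta)^r$ as $\eta\downarrow0$. The coefficient $m_r(t)$ equals $\int(y-t)^{-r-1}d\sigma$, plus $w_0t$ if $r=0$ and plus $w_0$ if $r=1$. For $r\ge2$ and $t'=t+h$ we have
\begin{equation}\label{taylor}
m_0(t')-\sum_{i<r}m_i(t)h^i=h^r\int\frac{d\sigma(y)}{(y-t)^r(y-t')},
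\end{equation}
provided $\Lambda_{r+1}$ is finite at $t$ and $t'$.

\begin{lemma}\label{determinate}
For almost every $t>0$ we have $\E\log(1+\Lambda_k(t))<\infty$ for all $k$, and the numbers $m_r(t)$, $r\ge0$, almost surely determine $s_1,s_2,\dots$.
\end{lemma}

\begin{proof}
Let $e_1=(1,0)^\top$. Apply \eqref{furst} to $T_s(t)^{-1}=T_s(-t)$. For a given $t$, some $n_0$ and some small $\eta>0$, it yields $\sup_x\E\|\Gamma_{n_0}^{-1}e(x)\|^{-\eta}<1$. This persists on a compact interval $I$ around $t$, and the supremum is submultiplicative in $n_0$. So there are $c,C>0$ with
\[
\PP(\|\Gamma_n(y)^{-1}e_1\|\le e^{cn})\le Ce^{-cn},\qquad y\in I.
\]
It suffices to prove the lemma on $I$.

At the end of a run, the coordinates of $\Gamma_n(y)^{-1}e_1$ are, up to sign, consecutive members of the sequence $u_0=0$, $u_1=1$, $u_{j+1}=w_jyu_j-u_{j-1}$. Inside a run the vector is a convex combination of its values at the two ends. The polynomials $\sqrt{w_j}\,u_j$, $j\ge1$, are orthonormal for $\sigma$. Hence $\int\|\Gamma_n^{-1}e_1\|^2d\sigma\le2$. Let
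\[
B_n=\{y\in I:\|\Gamma_n(y)^{-1}e_1\|\le e^{cn}\}\cup(\R\setminus I).
\]
Then $\sigma(\R\setminus B_n)\le2e^{-2cn}$ and $\E|B_n\cap I|\le Ce^{-cn}$. The set $B_n$ has at most $n+3$ components, since the squared norm is a polynomial of degree at most $2n$.

Now choose $t$ uniformly in $I$, independently of the letters, and let $n$ run through powers of two. Put $r_n=\min(1/n,\operatorname{dist}(t,B_n))$ and $b_n=\min(n,1/(nr_n))$. The bounds above give $\PP(b_n\ge x)\le C/x$. Let $k_0$ be the least power of two such that $r_n\ge n^{-2}$ for all $n\ge k_0$. Then $\PP(k_0>n)\le C/n$, and $\sigma(\{t\})=0$ almost surely. For a power of two $l\ge k_0$, classify $y\ne t$ by the least $n\ge l$ with $|y-t|\ge r_n$. This gives
\[
\Lambda_k\le r_l^{-k}+2\sum_{n>l}e^{-cn}r_n^{-k}.
\]
Taking $l=k_0$ gives $\Lambda_k\le k_0^{2k}+C_k$, and Fubini's theorem proves the first assertion. Taking $l=k\ge k_0$ gives
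\[
\frac{\Lambda_k^{1/k}}{k}\le b_k+2\sum_{n>k}\frac nk\,e^{-cn/k}\,b_n .
\]
The square root of the right side has bounded mean. By Fatou's lemma, $\liminf_k\Lambda_k^{1/k}/k<\infty$ almost surely.

As $\sigma(\R)\le1$, the sequence $\Lambda_k^{1/k}$ is nondecreasing. Whenever $\Lambda_l^{1/l}\le Cl$, the terms with $l/2\le2k+2\le l$ contribute at least a constant to $\sum_k\Lambda_{2k+2}^{-1/(2k)}$. This series therefore diverges. The numbers $m_1(t),m_2(t),\dots$ are the moments of the measure obtained by adding $w_0\delta_0$ to the image of $(y-t)^{-2}\sigma(dy)$ under $y\mapsto1/(y-t)$. Carleman's theorem \cite{Ak} says that a measure is determined by its moments $M_k$ if $\sum M_{2k}^{-1/(2k)}=\infty$. So we recover $w_0$ and $\sigma$, then $w_1=1/\sigma(\R)$ and the Jacobi matrix, and finally all $w_j$.
\end{proof}

For the rest of this section we consider only those $t$ for which Lemma~\ref{determinate} holds. Put
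\[
J_r=(m_0,\dots,m_r),\qquad h_r=\mathcal I(s_1;J_r),\qquad \mathbf s_n=(s_1,\dots,s_n),
\]
with $J_{-1}$ constant and $h_{-1}=0$. The identity \eqref{shift} holds for the formal expansions at $t$. Hence, given $\mathbf s_n$, each of $J_r$ and $J_r^{[n]}$ determines the other. Since $\mathbf s_n$ is independent of the shifted sequence, $H(s_{n+1}\mid\mathbf s_n,J_r)=H(s_1\mid J_r)$. The chain rule, Lemma~\ref{determinate} and martingale convergence give
\begin{equation}\label{info}
\mathcal I(\mathbf s_n;J_r)=nh_r,\qquad \lim_{r\to\infty}h_r=H(s_1).
\end{equation}

Let $D_n=\Pi_n(t)^{-2}$. By \eqref{shift} and Lemma~\ref{determinate}, $\log D_n$ is an ergodic sum of an integrable function. Taking norms in \eqref{shift} and using \eqref{furst} identifies its mean, so
\begin{equation}\label{Dn}
n^{-1}\log D_n\to-2\gamma\quad\text{in }L^1.
\end{equation}

Write $[Y]_j=\lfloor2^jY\rfloor$, coordinatewise for vectors. An integer-valued variable $Z$ has $H(Z)\le C+2\E\log(1+|Z|)$. So if $Y'$ is $\mathcal F$-measurable, then
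\begin{equation}\label{approx}
H([Y]_j\mid\mathcal F)\le C+2\E\log(1+2^j|Y-Y'|).
\end{equation}
The next lemma is a version of the relation between entropy and dimension in \cite{Le,FH}.

\begin{lemma}\label{dimension}
For every $r\ge0$,
\[
\liminf_{j\to\infty}\frac{H([m_r]_j\mid J_{r-1})}{j}\ge\frac{h_r-h_{r-1}}{2\gamma}.
\]
Moreover $\limsup_jH([J_1]_j)/j\le h_1/(2\gamma)$.
\end{lemma}

\begin{proof}
The data $\mathbf s_n,J_{r-1},[m_r]_j$ determine $m_r^{[n]}$ to within $2^{-j}/D_n$. For $r\ge1$ this holds because $m_r-D_nm_r^{[n]}$ is a function of $\mathbf s_n$ and $J_{r-1}$. For $r=0$ write $m_0^{[n]}=g(m_0)$, where $g$ is the M\"obius map of $\Gamma_n^{-1}$. Take the endpoint $y$ of the dyadic cell of $m_0$ at which $g'$ is smaller. Then
\[
|g(y)-g(m_0)|=|y-m_0|\sqrt{g'(y)g'(m_0)}\le2^{-j}g'(m_0)=2^{-j}/D_n.
\]

Let $u(j)=H([m_r]_j\mid J_{r-1})$ and $j_n=\lfloor2\gamma n\rfloor$. By \eqref{Dn} and \eqref{approx},
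\begin{align*}
u(j-j_n)&=H([m_r^{[n]}]_{j-j_n}\mid J_{r-1},\mathbf s_n)\\
&\le H([m_r]_j\mid J_{r-1},\mathbf s_n)+o(n)\\
&=u(j)-\mathcal I(\mathbf s_n;[m_r]_j\mid J_{r-1})+o(n),
\end{align*}
uniformly in $j$. For fixed $n$ the information term tends to $n(h_r-h_{r-1})$ as $j\to\infty$. Summing along progressions of difference $j_n$ and then letting $n\to\infty$ proves the first inequality.

For the second, let tildes refer to a sequence with the same first $n$ letters and an independent continuation. By \eqref{shift},
\[
m-\tilde m=(m^{[n]}-\tilde m^{[n]})/(\Pi_n\tilde\Pi_n).
\]
Let $\zeta_i$ be the logarithmic derivative at $t$ of the $i$th factor of $\Pi_n$. In the $\ell^1$ norm,
\[
|J_1-\tilde J_1|\le\sqrt{D_n\tilde D_n}\,\bigl(|J_1^{[n]}|+|\tilde J_1^{[n]}|\bigr)\Bigl(1+\sum_{i\le n}(|\zeta_i|+|\tilde\zeta_i|)\Bigr).
\]
The $\zeta_i$ are identically distributed, and $|\zeta_i|\le|m_0^{[i]}+tm_1^{[i]}|\,|1+tm_0^{[i-1]}|$ has a finite logarithmic moment. Hence $\E\max_{i\le n}\log(1+|\zeta_i|)=o(n)$. For $n=\lceil j/(2\gamma)\rceil$, formulas \eqref{Dn} and \eqref{approx} give $H([J_1]_j\mid\mathbf s_n)=o(n)$, since conditioning on the independent continuation changes nothing. By \eqref{info}, $H([J_1]_j)\le nh_1+o(n)$.
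\end{proof}

\begin{proof}[Proof of Theorem~\ref{stationary}]
Let $\mathcal E$ be the set of $t$ in a compact interval $I\subset(0,\infty)$ for which $\nu_t$ is singular. We show that $H(s_1)\le2\gamma(t)$ for almost every $t\in\mathcal E$. By \eqref{shift} and uniqueness, $\arctan m_0(t)$ has law $\nu_t$. So the law of $m_0(t)$ is singular for $t\in\mathcal E$.

\textit{Step 1: $h_1=h_0$ almost everywhere on $\mathcal E$.}
We use the estimate of the transversality method \cite{So}, but only on pairs which happen to be transversal. Let stars refer to an independent copy of the whole sequence. For an integer $K\ge1$ let $Z_\delta$ be the set of $t\in I$ at which
\[
\Lambda_3\le K,\qquad\Lambda_3^*\le K,\qquad|m_1-m_1^*|>1/K,\qquad|m_0-m_0^*|\le\delta.
\]
If $t,t+h\in Z_\delta$ and $|h|\le1/(4K^2)$, then \eqref{taylor} and H\"older's inequality give $2\delta\ge|h|/K-2Kh^2\ge|h|/(2K)$. Hence $|Z_\delta|\le C_K\delta$. By Fubini's theorem and Fatou's lemma, for almost every $t$, almost surely,
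\[
\liminf_{\delta\to0}\delta^{-1}\PP^*(t\in Z_\delta)<\infty.
\]
For $t\in\mathcal E$, singularity gives $\delta^{-1}\PP^*(|m_0-m_0^*|\le\delta)\to\infty$ almost surely. Divide, and apply the differentiation theorem for measures on $\R$. For every rational $b$ we obtain
\[
\PP(\Lambda_3\le K,\ m_1>b+1/K\mid m_0)=0\quad\text{a.s. on }\{\Lambda_3\le K,\ m_1\le b\}.
\]
Letting $K\to\infty$ shows that $\PP(m_1>b\mid m_0)=0$ on $\{m_1\le b\}$. So $m_1$ is a function of $m_0$, and $h_1=h_0$.

\textit{Step 2: for $r\ge2$, $h_r=h_{r-1}$ almost everywhere on $\mathcal E$.}
By Step 1 and Lemma~\ref{dimension},
\begin{equation}\label{small}
H([m_1]_j\mid[m_0]_j)=H([J_1]_j)-H([m_0]_j)=o(j)
\end{equation}
for almost every $t\in\mathcal E$. By Egorov's theorem, $\mathcal E$ is, up to a null set, a countable union of sets $\mathcal E'$ on which \eqref{small} is uniform and $\E\log(1+\Lambda_{r+3})$ is bounded.

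Let $t$ be a non-isolated point of $\mathcal E'$. Take $t'=t+h\in\mathcal E'$ with $2^{-j-1}<|h|\le2^{-j}$, which is possible for arbitrarily large $j$. Put $\Lambda=1+\Lambda_{r+3}(t)+\Lambda_{r+3}(t')$. Expanding $(y-t')^{-1}$ and $(y-t')^{-2}$ as in \eqref{taylor} gives
\begin{align*}
m_0(t')&=\sum_{i<r}m_i(t)h^i+O(\Lambda|h|^r),\\
m_1(t')&=\sum_{1\le i\le r}i\,m_i(t)h^{i-1}+O(\Lambda|h|^r).
\end{align*}
By the first line and \eqref{approx}, $H([m_0(t')]_{rj}\mid J_{r-1}(t))=O(1)$. By \eqref{small} at $t'$, it follows that $H([m_1(t')]_{rj}\mid J_{r-1}(t))=o(j)$. By the second line, $J_{r-1}(t)$ and $[m_1(t')]_{rj}$ determine $m_r(t)$ to within $O(\Lambda2^{-j})$. Hence $H([m_r(t)]_j\mid J_{r-1}(t))=o(j)$ along a subsequence, and Lemma~\ref{dimension} gives $h_r=h_{r-1}$ at $t$.

By the two steps and \eqref{info}, $H(s_1)=h_0$ almost everywhere on $\mathcal E$. Finally $H([m_0]_j)\le j+O(1)$, so Lemma~\ref{dimension} with $r=0$ gives $h_0\le2\gamma$.
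\end{proof}

\noindent{\bfseries Remark}\enspace
The threshold in Theorem~\ref{stationary} cannot be raised. The known bound $\dim\nu_t\le H(s_1)/(2\gamma(t))$, see \cite{Le,HS}, shows that $\nu_t$ is singular when $2\gamma(t)>H(s_1)$.

\section{The absolutely continuous part}

Let $\rho$ denote the density of the absolutely continuous part of $\mu$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[\upshape(1)] Let $X$ and $\theta$ be arbitrary. If \eqref{overlap} holds, then $\rho>0$ almost everywhere outside a bounded interval. Otherwise $\mu$ is concentrated on $\{-1,0\}$.
\item[\upshape(2)] In the symmetric model $\rho(\lambda)>0$ for almost every $\lambda$ with $|\lambda+1/2|>\sqrt3/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<p<1$. We first show that
\begin{equation}\label{positive}
N'(t)>0\quad\text{for almost every $t\in(0,2)$ with $2\gamma(t)<H(s_1)$}.
\end{equation}
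By Theorem~\ref{stationary} we may assume that $f_t$ exists. The matrix $T_0T_1$ has trace $2-t^2$. For all but countably many $t\in(0,2)$ its action is therefore smoothly conjugate to an irrational rotation. By stationarity it maps $\{f_t>0\}$ into itself, up to a null set. Thus $f_t$ and $f_{-t}$ are positive almost everywhere.

For almost every such $t$, the monotone function $N$ is differentiable at $t$, and Lusin's theorem provides $t_k\to t$ with $t_k\ne t$ and $f_{t_k}\to f_t$ in $L^1$. In the difference quotient given by \eqref{increment}, replace $f_{-t}$ by $\min(f_{-t},1)$ and pass to the limit. This gives
\[
N'(t)\ge\E\int_\T\bigl(v_s\min(f_{-t},1)\bigr)(\phi_s^tx)\,f_t(x)\,dx>0.
\]

When $p=1/2$, direct computation gives
\begin{equation}\label{second}
\E\|T_sy\|^2=(1+t^2/2)\|y\|^2,\qquad y\in\R^2.
\end{equation}
So $2\gamma(t)\le\log(1+t^2/2)<1=H(s_1)$ for $t^2<2$. This range corresponds to $\lambda(\lambda+1)>1/2$, and Lemma~\ref{rotation} proves (2).

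Suppose \eqref{overlap} holds. Choose $\eta>0$ such that $\eta\le p(u)\le1-\eta$ on a set of positive measure. Since $\gamma(t)\le\log(1+t)$, statement \eqref{positive} applies on a common interval $(0,t_0)$ for all $p\in[\eta,1-\eta]$. Hence every set of positive Lebesgue measure outside a fixed bounded interval has positive mass for all these $\mu^{(p)}$, and so for $\mu$. This means that $\rho>0$ almost everywhere there. If \eqref{overlap} fails, $\mu$ is a mixture of $\mu^{(0)}=\delta_0$ and $\mu^{(1)}=\delta_{-1}$.
\end{proof}

\section{Tails in the symmetric model}

A statement about almost every $t$ cannot by itself exclude a singular part of $\mu$. For small $t$ we now prove an integrated bound on $f_t$, which does. In this section $p=1/2$.

\begin{theorem}\label{tail}
In the symmetric model there is $\lambda_0$ such that $\mu$ is absolutely continuous on $\{|\lambda|\ge\lambda_0\}$. For every $1\le q<\infty$,
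\[
\lim_{|x|\to\infty}\int_x^{x+1}\bigl|2\pi\lambda^2\rho(\lambda)-1\bigr|^q\,d\lambda=0.
\]
\end{theorem}

Let $\Psi_n=\phi^t_{s_1}\circ\cdots\circ\phi^t_{s_n}$, and use the metric $d(x,y)=|\sin(x-y)|$ on $\T$. Since $\det\Gamma_n=1$,
\begin{equation}\label{mobius}
\Psi_n'(x)=\|\Gamma_ne(x)\|^{-2},\qquad d(\Psi_nx,\Psi_ny)=d(x,y)\sqrt{\Psi_n'(x)\Psi_n'(y)}.
\end{equation}
Our first lemma is the analogue of the estimates in \cite{Bo1,HV}.

\begin{lemma}\label{weak}
Uniformly in $x$, $n$ and bounded real $r$, as $t\to0$,
\begin{equation}\label{moments}
\E\Psi_n'(x)^r=\exp\{r(r-1)nt^2/4+O(|t|+n|t|^3)\},
\end{equation}
and the same holds for $\Psi_n^{-1}$. If $0<r<1$ and $t\ne0$ is small enough in terms of $r$, then $\nu_t(I)\le8|I|^r$ for every arc $I$.
\end{lemma}

\begin{proof}
We have $\E v_s=1/2$ and $\ln(\phi_s^t)'=tv_s'+t^2v_s''v_s/2+O(|t|^3)$. Hence
\[
\E(\phi_s^t)'(x)^r=1+\frac{t^2}{4}\bigl(r(r-1)-r(r+1)\cos4x\bigr)+O(|t|^3).
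\]
With $g(x)=1+\frac t8r(r+1)\sin4x$ this becomes
\[
\E[(\phi_s^t)'(x)^rg(\phi_s^tx)]=g(x)\bigl(1+r(r-1)t^2/4+O(|t|^3)\bigr).
\]
Iteration proves \eqref{moments}, and replacing $t$ by $-t$ treats $\Psi_n^{-1}$.

For $0<r<1$ and small $t$, with $g$ taken at $-t$, the process $(\Psi_n^{-1})'(x)^rg(\Psi_n^{-1}x)$ is a supermartingale tending to zero. So $\PP(\sup_n(\Psi_n^{-1})'(x)\ge K)\le2K^{-r}$. We may assume $|I|<\pi/6$. Apply this bound at the two ends of $I$ and use \eqref{mobius} for $\Psi_n^{-1}$. Outside an event of probability at most $8|I|^r$, the sequence $\sin|\Psi_n^{-1}I|$ stays below $1/2$ and tends to zero. One step changes the length by at most $2|t|$, so $|\Psi_n^{-1}I|\to0$ there. Now use $\nu_t(I)=\E\nu_t(\Psi_n^{-1}I)$ and the absence of atoms.
\end{proof}

Fix a small $\varepsilon>0$, and put $L=\lceil\varepsilon^{-2}\rceil$ and $t=t(u)=\varepsilon+\varepsilon^2u$ for $|u|\le3$. The constants $c,C>0$ below do not depend on $\varepsilon$, $u$ or $\delta$. Divide the composition into independent blocks of $L$ steps,
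\[
\Psi_{kL}=\Phi_1\circ\cdots\circ\Phi_k,\qquad\Phi_k=\Phi_k(u,\cdot).
\]
By \eqref{moments} there is an absolute $\beta<1$ with $\sup_x\E\Phi_1'(x)^r\le\beta$ for $r=1/4$ and $r=1/2$.

Again by \eqref{moments}, each fixed moment of $\|\Gamma_j\|$ is bounded for $j\le L$. For $i=1,2$, Leibniz's rule writes $\partial_u^i\Gamma_L$ as a sum of at most $L^i$ terms. Each is bounded by $\varepsilon^{2i}$ times the norms of $i+1$ independent products of at most $L$ matrices. So these derivatives have bounded moments too. The value $\Phi_1(u,x)$ is the angle of $\Gamma_Le(x)$, a vector of length at least $1/\|\Gamma_L\|$. Hence its partial derivatives of orders one and two have bounded absolute means.

By \eqref{mobius} the blocks contract $d^{1/2}$ in mean. The limit
\[
\xi_k(u)=\lim_{l\to\infty}\Phi_{k+1}\circ\cdots\circ\Phi_l(0)
\]
therefore exists in $\T$ almost surely for each $u$, and has law $\nu_t$. Define its formal $u$-derivative
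\[
a_k=\sum_{j>k}(\partial_u\Phi_j)(\xi_j)\prod_{k<i<j}\Phi_i'(\xi_i).
\]
Then $a_k\ge0$, $\E a_k^{1/2}\le C$, and
\[
\xi_{k-1}=\Phi_k(\xi_k),\qquad a_{k-1}=\Phi_k'(\xi_k)a_k+(\partial_u\Phi_k)(\xi_k).
\]

Put $\Delta_k=d(\xi_k(u+h),\xi_k(u)+a_k(u)h)$. To bound $\Delta_0$, insert the point $\Phi_1(u+h,\xi_1(u)+a_1(u)h)$ and condition on $\Phi_2,\Phi_3,\dots$. Estimate the first distance by \eqref{mobius} and the Cauchy--Schwarz inequality. The second is a Taylor remainder, with conditional mean at most $C(1+a_1)^2h^2$. Thus $\E\Delta_0^{1/4}\le\beta\,\E\Delta_1^{1/4}+C|h|^{1/2}$, and stationarity gives
\begin{equation}\label{linear}
\E\Delta_0^{1/4}\le C|h|^{1/2}.
\end{equation}

The next lemma says that the position $\xi_0$ is far from determining the slope $a_0$.

\begin{lemma}\label{box}
For all sufficiently small $\varepsilon$, each $u$ and each $0<\delta\le1$, there is an event $\Omega$ with $\PP(\Omega^c)\le C\delta^c$ such that
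\[
\PP(\Omega,\ \xi_0\in I,\ a_0\in I')\le C\delta^{1+c}
\]
for all arcs $I$ of length $\delta$ and all intervals $I'$ of length $\delta^{1/4}$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small. Define
\[
W_j(y)=\|\Gamma_j^{-1}e(y)\|^2,\qquad S_j(y)=\varepsilon^2\sum_{0\le i<j}W_i(y)\,v_{s_{i+1}}(\Psi_i^{-1}y).
\]
Each summand is the square of a coordinate of $\Gamma_i^{-1}e(y)$. So $W_j$ and $S_j$ are trigonometric polynomials of degree two. They are the values of $\Psi_j'$ and $\partial_u\Psi_j$ at $\Psi_j^{-1}y$, and hence
\begin{equation}\label{back}
a_k=(a_0-S_{kL}(\xi_0))/W_{kL}(\xi_0).
\end{equation}

\textit{Step 1: the slopes are often bounded.}
For $V_k=1+a_k^{1/2}$ we have $\E[V_{k-1}\mid\Phi_{k+1},\Phi_{k+2},\dots]\le\beta V_k+C$. Choose $K$ and $\beta_1<1<C_1$ so that this is at most $\beta_1V_k$ when $a_k>K$, and at most $C_1V_k$ always. Let $Z$ count the indices with $a_k\le K$ among $n$ consecutive ones. Successive conditioning gives $\E[C_1^{-Z}\beta_1^{-(n-Z)}]\le C$. So $\PP(Z<\alpha n)\le Ce^{-cn}$ for some absolute $\alpha>0$.

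\textit{Step 2: there is an absolute $\tau\in(0,1)$ such that, for all $y$,}
\begin{equation}\label{kill}
\PP\bigl(S_L(y)>K+2,\ W_L(y)\le1/\tau\bigr)\ge\tau.
\end{equation}
Let $j=\lfloor L/2\rfloor$. By \eqref{second}, $W_i(y)$ is a submartingale. Since $\E v_s=1/2$, we get $\E[S_L\mid\mathbf s_j]\ge W_j/4$. For a fixed integer $l$ and small $\varepsilon$, Jensen's inequality and \eqref{moments} give $\E S_L^l\ge4^{-l}e^{l^2/10}$. Fix $l$ so that this exceeds $2(K+2)^l$. As $\E S_L^{2l}\le C$, the Paley--Zygmund inequality bounds $\PP(S_L>K+2)$ from below. Together with $\E W_L\le C$ this proves \eqref{kill}.

\textit{Step 3: the estimate.}
Put $n=\lfloor\frac1{40}\ln(1/\delta)\rfloor$ and $B=\delta^{-1/20}$. Let $\Omega$ be the event that $a_k\le K$ for at least $\alpha n$ indices $0\le k<n$, and that $a_0$, $\|\Gamma_{kL}\|^2$ and $\sup S_{kL}$ are at most $B$ for all $k\le n$. The last two quantities have means at most $Ce^k$ by \eqref{second}. Markov's inequality and Step 1 give $\PP(\Omega^c)\le C\delta^c$.

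Fix $y\in I$ and $b\in I'\cap[0,B]$; if there is no such $b$, there is nothing to prove. Set $b_k=(b-S_{kL}(y))/W_{kL}(y)$. On $\Omega$ we have $1/B\le W_{kL}\le B$ and $|W_{kL}'|,|S_{kL}'|\le2B$. So on $\Omega\cap\{\xi_0\in I,\ a_0\in I'\}$, formula \eqref{back} gives
\[
|a_k-b_k|\le CB^4\delta^{1/4}\le\tau,\qquad k\le n,
\]
and $\xi_n$ lies within $2\delta/W_{nL}(y)$ of $\Psi_{nL}^{-1}y$. In particular the following event $\Omega'$ occurs: $b_k\ge-\tau$ for all $k\le n$, and $b_k\le K+1$ for at least $\alpha n$ indices $k<n$. This event depends only on the first $n$ blocks, which are independent of $\xi_n$. For $0<r<1$ and small $\varepsilon$, Lemma~\ref{weak} therefore bounds our probability by
\[
C\delta^r\,\E[W_{nL}(y)^{-r};\Omega'].
\]

Let $W,S$ be the functions $W_L,S_L$ of block $k+1$, evaluated at $\Psi_{kL}^{-1}y$. Then $W_{(k+1)L}(y)=W_{kL}(y)W$ and $b_{k+1}=(b_k-S)/W$. Condition on the first $k$ blocks. By \eqref{moments}, $\E W^{-r}\le1$. If $b_k\le K+1$, the event in \eqref{kill} forces $b_{k+1}<-\tau$, so $\E[W^{-r};b_{k+1}\ge-\tau]\le1-\tau^2$. Successive conditioning gives
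\[
\E[W_{nL}(y)^{-r};\Omega']\le(1-\tau^2)^{\alpha n}\le C\delta^{c_1},
\]
where $c_1\in(0,1)$ does not depend on $r$. Take $r=1-c_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail}]
We average over $u$ as in Kaufman's proof of the projection theorem \cite{Ka}. Choose a smooth even $\psi\ge0$, supported in $1/2\le|y|\le2$, with $\sum_{j\ge0}\psi(2^{-j}y)=1$ for $|y|\ge1$. For $\delta=2^{-j}$ put $\kappa_\delta(x)=\pi^{-1}\sum_k\psi(\delta k)e^{2ikx}$. Then $\nu_t=1/\pi+\sum_\delta\kappa_\delta*\nu_t$ as distributions. Two summations by parts give
\begin{equation}\label{kernel}
|\kappa_\delta(x)|+\delta|\kappa_\delta'(x)|\le C\delta^{-1}(1+d(x,0)/\delta)^{-2}.
\end{equation}

Fix $|u|\le2$, take $\Omega$ from Lemma~\ref{box}, and put
\[
\ell=\delta^{3/4},\qquad g_h(x)=\E[\kappa_\delta(x-\xi_0-a_0h);\Omega].
\]
For $0\le h\le\ell$, formulas \eqref{kernel} and \eqref{linear} give
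\[
\|\kappa_\delta*\nu_{t(u+h)}-g_h\|_1\le C\,\PP(\Omega^c)+C\,\E(\Delta_0/\delta)^{1/4}\le C\delta^c.
\]
Choose a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[0,1]$ and with $\hat\chi(y)=\int\chi(h)e^{-ihy}dh$ supported in $[-1/2,1/2]$. Let stars denote an independent copy. By Parseval's identity, $\ell^{-1}\int\|g_h\|_2^2\,\chi(h/\ell)\,dh$ equals
\[
\frac1\pi\,\E\Bigl[\sum_k\psi(\delta k)^2\,\hat\chi\bigl(2k\ell(a_0-a_0^*)\bigr)\,e^{-2ik(\xi_0-\xi_0^*)};\ \Omega\cap\Omega^*\Bigr].
\]
The sum vanishes unless $|a_0-a_0^*|\le\delta^{1/4}/2$. In that case it obeys the bound in \eqref{kernel} at $x=\xi_0-\xi_0^*$. Cover $\T$ by arcs of length $\delta$ and apply Lemma~\ref{box}; the expectation is then at most $C\delta^c$. Covering $[-2,2]$ by intervals of length $\ell$, we conclude that
\[
\int_{-2}^2\|\kappa_\delta*\nu_{t(u)}\|_1\,du\le C\delta^{c_2}
\]
with an absolute $c_2>0$.

Lemma~\ref{weak} and \eqref{kernel} also give $\|\kappa_\delta*\nu_t\|_\infty\le C\delta^{r-1}$. It suffices to treat $q>1$. Choose $r$ with $2q(1-r)\le c_2/2$. For small $\varepsilon$, the norm of $\kappa_\delta*\nu_{t(u)}$ in $L^{2q}([-2,2]\times\T)$ is then at most $C\delta^{c_2/(4q)}$, which is summable over $\delta=2^{-j}$. For fixed $\delta$ this norm tends to zero with $\varepsilon$. Indeed, stationarity and $\E v_s=1/2$ give $ikt\int e^{2ikx}d\nu_t=O(k^2t^2)$. Thus $f_{t(u)}$ exists for almost every $u$, and
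\[
\eta(u)=\|f_{t(u)}-1/\pi\|_2\quad\text{tends to zero in $L^{2q}[-2,2]$ as $\varepsilon\to0$.}
\]

By \eqref{increment} and the Cauchy--Schwarz inequality, for each small $h\ne0$ and almost every $|u|\le3/2$,
\[
\left|\frac{N(t(u+h))-N(t(u))}{\varepsilon^2h}-\frac1{2\pi}\right|
\le C\bigl(\varepsilon+\eta(u)+\eta(u+h)+\eta(u)\eta(u+h)\bigr).
\]
The right side is small in $L^q(du)$, uniformly in $h$. Let $h\to0$ and use weak compactness in $L^q$. The measure $dN$ has a density on the window $|u|<3/2$, and $N'(t(u))\to1/(2\pi)$ in $L^q(du)$ there as $\varepsilon\to0$. For large $|x|$ the interval $[x,x+1]$ is mapped into one such window by $t=(\lambda(\lambda+1))^{-1/2}$, and $|dt/d\lambda|=\lambda^{-2}(1+o(1))$. Lemma~\ref{rotation} completes the proof.
\end{proof}

\noindent{\bfseries Remark}\enspace
For the model with self-loops \cite{BS,IKO}, the number $\lambda+1$ in the proof of Lemma~\ref{rotation} is replaced by $\lambda$, so that $t=1/|\lambda|$. Theorems~\ref{main} and~\ref{tail} hold with the same proofs, with $\{0\}$ in place of $\{-1,0\}$ and with the range $|\lambda|>1/\sqrt2$ in Theorem~\ref{main}(2).

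\section{Examples}

If $X$ is exponential and $\theta>0$, both $X$ and $\theta-X$ have positive densities on $(0,\theta)$. Hence $\rho>0$ almost everywhere outside a bounded interval. The same holds for a Gaussian weight and any threshold. For every discrete weight \eqref{overlap} fails, in agreement with the limit found in \cite{IKO} for the binary threshold model.

If $X$ is uniform on $[0,1]$ and $\theta=1$, the model is symmetric. The limit has atoms of mass $1/4$ at $-1$ and $0$ by \cite{IKO}, and no other mass in $|\lambda+1/2|\le\sqrt2/2$ by \cite{Gh}. Our theorems give $\rho>0$ almost everywhere on $|\lambda+1/2|>\sqrt3/2$, and no singular part for large $|\lambda|$. We do not know whether $\rho$ is positive on the two remaining intervals $\sqrt2/2<|\lambda+1/2|<\sqrt3/2$, or whether the singular continuous part vanishes everywhere.

\end{document}
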